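# APPROXIMATING BOUNDED-ARITY CONSTRAINT PROBLEMS FROM A SUBLINEAR SAMPLE: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of approximating the optimum of a constraint system on $n$ variables from the subsystem induced on a few of them. The constraints are hard, and the arity and the alphabet are fixed. Each variable earns a profit in $[0,1]$ or is left unassigned. There is no restriction on the number of constraints or on their arrangement. The distinct elements problem, which is known to need $\Theta(n/\log n)$ samples, is a special case.

We prove that $o(n)$ random variables suffice to compute, up to additive error $\epsilon n$, a number between the optimum and the value of the basic linear programming (LP) relaxation. For every finite constraint language, beating the integrality gap of this relaxation requires $\Omega(n)$ variables. Our sample size is $n$ divided by an iterated logarithm of $n$, and the iteration is unavoidable. For arity three and the worst constant alphabet, with the LP allowed to violate each constraint with probability $\epsilon$, the right number of iterations is $\Theta(1/\epsilon)$. The main tool is a version of the sparsification lemma of Impagliazzo, Paturi, and Zane that can be carried out on a sample. Our bounds count sampled variables; the algorithm is not time-efficient.

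**Key words.** sublinear algorithms, constraint satisfaction, distinct elements problem, linear programming, sparsification, lower bounds

**AMS subject classifications.** 68Q17, 68Q25, 68W20

## 1. Introduction.

We study the following problem, which we call MAX-ASSIGNMENT:

> *Given $n$ variables, a profit in $[0,1]$ for each value of each variable, and constraints on at most $r$ variables each, assign values to some of the variables so that no constraint is violated and the total profit is maximum.*

A constraint can be violated only if all its variables are assigned. An algorithm *probes* some variables and sees their profits and the constraints among them. It has to approximate the optimum with additive error $\epsilon n$.

Examples include the largest independent set of a hypergraph, the largest $k$-colorable induced subgraph, and the largest subset of the rows of a table that obeys given functional dependencies. Another example is DISTINCT-ELEMENTS, the problem of counting the colors that appear on $n$ balls. Take a variable for each ball and for each of $n$ possible colors, and forbid choosing a ball together with its color. The optimum is $2n$ minus the number of colors that appear.

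Raskhodnikova, Ron, Shpilka, and Smith [RRSS09] proved that DISTINCT-ELEMENTS needs $n^{1-o(1)}$ queries even with additive error $n/23$. They asked to close the gap between this bound and the trivial one. Valiant and Valiant [VV11] showed that the answer for small constant error is $\Theta(n/\log n)$; see also [WY18]. So a vanishing fraction of the input is enough, although only just.

These algorithms use the fact that the answer is a sum of separate contributions, one per color. They leave open which quantities can be estimated from a vanishing fraction of the input when its parts interact. We answer this question for MAX-ASSIGNMENT.

### 1.1. A dichotomy between sublinear and linear sample size.

The dividing line is the basic LP relaxation. For fixed arity and alphabet, $o(n)$ random variables give every guarantee that this relaxation gives, up to additive error $\epsilon n$. Conversely, an integrality gap of a finite constraint language becomes an $\Omega(n)$ lower bound for that language. In particular, the optimum for a language can be estimated to every constant accuracy from $o(n)$ probes if and only if the basic LP is exact for it.

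*The size of the saving.* Our algorithm probes $n/\log^{(h)}n$ variables, where $\log^{(h)}$ is the $h$-fold iterated logarithm. If the LP may violate each constraint with probability $\epsilon$, then $h=O(r/\epsilon)$ for every constant alphabet. We prove that $h=\Omega(1/\epsilon)$ is necessary for this task when $r=3$, using an alphabet that depends on $\epsilon$. Thus the $n/\log n$ behavior of DISTINCT-ELEMENTS is the start of an infinite hierarchy.

### 1.2. Techniques.

*Sparsification from a sample.* The sparsification lemma [IPZ01] writes a system of bounded arity as a disjunction of $2^{\beta n}$ systems with $O_\beta(n)$ constraints each. Hypergraph containers [BMS15, ST15] are closely related. Both constructions inspect the whole instance. We show that, at the cost of erasing a few values, the constraints of each sparse system on a set $A$ can be made to depend only on $A$ and a small sample. As in exhaustive sampling [AKK99, GGR98], we try every way to label the sample.

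*Choosing a candidate.* The LP value of a sparse system can be estimated by combining local algorithms with the Chebyshev polynomials used for support size [WY19]. However, the candidates have degree polynomial in $1/\beta$, and at that degree the estimator is too unreliable for a union bound over $2^{\beta n}$ of them.

We therefore choose candidates in rounds and work with a relaxation of their *average*, as in the Frank–Wolfe method [FW56]. In round $t$ the new candidate has weight $1/t$. The relaxation tolerates violations of that order, so only the sets of variables linked by earlier candidates matter. The reliability of the estimator then depends on the earlier rounds alone, and $\beta$ can be taken small enough for the union bound. Each round costs a constant number of logarithms.

*Lower bounds.* The linear bound uses random copies of a gap instance, following Yoshida [Yos11], and a second moment calculation as in [MNS15]. For the iterated logarithm we replace the moments condition of [RRSS09] by $k$-wise indistinguishability [BIVW16]. We construct $k$-wise indistinguishable vertex sets with very different matching numbers, in a graph of size quasipolynomial in $k$. We then stack $\Omega(1/\epsilon)$ layers of these graphs so that errors add up rather than multiply.

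### 1.3. Results for other problems.

The upper bound extends to Lipschitz convex programs of bounded arity in which violations can be paid for at the variables (Corollary 2.4). For fixed $r$ and $\epsilon$, section 9 derives the following.

- The maximum weight of a fractional matching in any hypergraph of rank $r$, with weights in $[0,1]$, can be estimated within $\epsilon n$ from $o(n)$ vertices.
- The optimal transport cost of $r$ distributions on $n$ points each, for any cost with values in $[0,1]$, can be estimated within $\epsilon$ from $o(n)$ samples.
- With additive error $\epsilon n$, vertex cover in $r$-uniform hypergraphs can be approximated within factor $r$ from $o(n)$ vertices. Every smaller factor needs $\Omega(n)$ vertices once $\epsilon$ is small enough.

### 1.4. Related research.

For dense instances, with error $\epsilon n^r$ in the number of constraints, a constant number of variables suffices [GGR98, AVKK03]. Subsampling theorems for instances of large, roughly uniform degree appear in [BHHS11]. At the other extreme, counts of small subgraphs can be estimated in bounded-degree graphs by reweighting [Fra78, KW20]. In our setting $n$ constraints can decide the answer while hidden among $n^{r}$ others, and neither approach applies directly.

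The basic LP is known to mark the limit of constant-query algorithms on bounded-degree instances [Yos11]. It plays a similar role for strict monotone constraints under the unique games conjecture [KMTV11]. Matching size and earth mover's distance can be estimated with subquadratically many queries to pairs [BKS23, BR24]; those algorithms do not aim to leave most vertices untouched. Nearly linear lower bounds for matching size from random edges are proved in [KMNT20].

## 2. Main results.

An *instance* has a set $V$ of $n$ variables, an alphabet $\Sigma$ of size $q$, profits $w_v:\Sigma\to[0,1]$, and constraints $(e,R)$, where $e\subseteq V$, $1\le |e|\le r$, and $R\subseteq\Sigma^e$. Let $\Sigma_\bot=\Sigma\cup\{\bot\}$, where $\bot$ means "unassigned" and $w_v(\bot)=0$. A tuple in $\Sigma_\bot^e$ *violates* $(e,R)$ if it lies in $\Sigma^e\setminus R$. We define two values.

- $\mathrm{opt}$ is the maximum of $\frac1n\sum_v w_v(z_v)$ over *feasible* $z\in\Sigma_\bot^V$, that is, those that violate no constraint.
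- $\mathrm{lp}_\epsilon$ is the maximum of $\frac1n\sum_v\mathsf E_{\mu_v}[w_v]$ over distributions $\mu_v$ on $\Sigma_\bot$ such that, for every constraint $(e,R)$, some coupling of $(\mu_v)_{v\in e}$ violates it with probability at most $\epsilon$.

The basic LP value is $\mathrm{lp}=\mathrm{lp}_0$. Claim 2.5 below gives

$$\mathrm{opt}\le\mathrm{lp}\le\mathrm{lp}_\epsilon\le\mathrm{lp}+q\epsilon. \tag{1}$$

Logarithms are natural, and $\exp^{(h)}$ is the $h$-fold iterated exponential. "With high probability" means with probability $1-o(1)$ as $n\to\infty$. All $o(1)$ terms are uniform over instances.

**Theorem 2.1.** *Fix $r\ge2$, $q\ge1$, and $\epsilon>0$, and let $h=6\lceil r/\epsilon\rceil+1$. There is an algorithm that probes a uniformly random set of at most $n/\log^{(h)}n$ variables and with high probability outputs a number between $\mathrm{opt}-o(1)$ and $\mathrm{lp}_\epsilon+o(1)$.*

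A *language* $\Gamma$ consists of a finite alphabet, finitely many relations, and finitely many profit functions. A $\Gamma$-instance uses these profit functions and applies these relations to tuples of distinct variables.

**Theorem 2.2** (dichotomy). *Fix a language $\Gamma$ and $0\le s<c\le1$. Consider distinguishing $\Gamma$-instances with $\mathrm{opt}\ge c$ from those with $\mathrm{opt}\le s$, with success probability $2/3$.*

1. *If, for some $\eta>0$, every $\Gamma$-instance with $\mathrm{opt}\le s$ has $\mathrm{lp}\le c-\eta$, then $o(n)$ nonadaptive probes suffice.*
2. *If some $\Gamma$-instance has $\mathrm{opt}<s$ and $\mathrm{lp}>c$, then $\Omega(n)$ probes are necessary, even for adaptive algorithms.*

The two parts leave out only the pairs $(c,s)$ on the boundary of the integrality gap region. Part 1 follows from Theorem 2.1 and (1) with $\epsilon=\eta/(2q)$.

**Theorem 2.3.** *For every $0<\epsilon\le1/40$ there is a language of arity $3$ with the following property. For all large $n$, every algorithm that outputs a number in $[\mathrm{opt}-\epsilon,\ \mathrm{lp}_\epsilon+\epsilon]$ with probability $2/3$ needs more than $n/\log^{(h)}n$ probes, where $h=\lfloor1/(20\epsilon)\rfloor$.*

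**Corollary 2.4** (convex programs). *Fix $r\ge2$, $0<\epsilon\le1$, a compact convex set $X\subset\mathbb R^d$, and a Lipschitz constant. Let $c_v:X\to[0,1]$ and $\phi_e:X^e\to[0,1]$, for $1\le|e|\le r$, be convex functions with that Lipschitz constant. Suppose that probing a set reveals the functions on it. Then*

$$\mathrm{val}=\min\Big\{\frac1n\sum_v\big(c_v(x_v)+s_v\big)\ :\ x_v\in X,\ s_v\in[0,1],\ \phi_e(x_e)\le\sum_{v\in e}s_v\ \text{ for all }e\Big\}$$

*can be estimated within $\epsilon$, with high probability, from $n/\log^{(h)}n$ random variables, where $h=O(r/\epsilon)$.*

Sections 3–5 develop the tools for Theorem 2.1, and section 6 proves it. Sections 7 and 8 prove Theorems 2.2(2) and 2.3. Section 9 proves Corollary 2.4.

A *$p$-sample* of a set contains each element independently with probability $p$. We use McDiarmid's inequality [McD89]: if changing the $i$th of several independent variables changes $Y$ by at most $c_i$, then $\Pr[|Y-\mathsf EY|\ge a]\le2\exp(-2a^2/\sum c_i^2)$. We also use the following way to repair a fractional solution.

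**Claim 2.5** (shaving). *Given $s_v\ge0$, let $\mu'_v(a)=\max\{0,\mu_v(a)-s_v\}$ for $a\in\Sigma$, with the remaining mass on $\bot$. This lowers the expected profit of $v$ by at most $qs_v$. Let $(z_v)_{v\in e}$ be a coupling of the $\mu_v$, and let $E_v$ be events with $\Pr[E_v]\le s_v$. Then we can obtain a coupling of the $\mu'_v$ by replacing entries with $\bot$, in such a way that $z_v$ is replaced whenever $E_v$ occurs.*

*Proof.* The bound on the profit is immediate. Replacing $z_v$ on $E_v$ takes mass at most $\min\{s_v,\mu_v(a)\}$ from each $a$. Take the rest of that amount by further random replacements. □

## 3. Sparsification from a sample.

In sections 3–6 the numbers $r,q,\epsilon$ are constants.

**Definition 3.1.** *A* literal *is an element of $V\times\Sigma$. A* pattern *is a nonempty set of at most $r$ literals on distinct variables, and these variables form its* scope. *We identify an assignment $z$ with the set of literals $(v,z_v)$ with $z_v\ne\bot$. It* avoids *a family of patterns if it contains none of them.*

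Let $\mathcal E$ be the family of patterns given by the violating tuples of the constraints. An assignment is feasible exactly when it avoids $\mathcal E$. A family $F$ *covers $\mathcal E$ outside* $X\subseteq V$ if every member of $\mathcal E$ whose scope misses $X$ contains a member of $F$. When $X=\emptyset$ we just say that $F$ covers $\mathcal E$.

The algorithm handles families that it never sees in full. Call a family *visible* if, for every $A\subseteq V$, its members with scope in $A$ can be computed by probing $A$ in addition to the variables probed so far. Visible hypergraphs on $V$ are defined in the same way.

In this section and the next, $\beta=o(1)$ is a parameter with $\beta\ge1/\log n$, and

$$\Delta=\beta^{-r^r-2},\qquad \xi=\beta^{1/2},\qquad p=\beta^{1/(10r)}.$$

**Lemma 3.2** (sparsification). *There is a procedure that probes each variable with probability $O(\beta)$ and defines a list of visible families, called* candidates, *each of which covers $\mathcal E$. With high probability there are $2^{O(\beta n)}$ candidates. For every feasible $z$, with high probability some candidate has at most $\beta\Delta n$ patterns and is avoided by an assignment obtained from $z$ by erasing $o(n)$ values.*

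*Proof.* Let $\sigma_i=\beta^{r^i}$. For $2\le j\le r$ and $0\le i<j$, draw an independent $\sigma_i$-sample $S_{j,i}$ of the literals and probe its variables. There is one candidate for each way of marking the elements of each sample as *true* or *false*. With high probability the samples have total size $O(\beta n)$, which gives the count.

Given the marks, start with $F=\mathcal E$. For each *level* $j=r,r-1,\dots,2$, run the following *stages* $i=0,\dots,j-1$.

1. For every $P\in F$ of size $j$ and every nonempty $Q\subsetneq P$ that lies in $S_{j,i}$ and has at most $i$ literals marked false, add $P\setminus Q$ to $F$.
2. Delete every pattern of size $j$ that contains a pattern produced in step 1.

Both steps keep $F$ visible, and both preserve the property that $F$ covers $\mathcal E$.

We now choose good marks, one level at a time. Suppose that $z$ avoids $F$ when level $j$ begins. During this level, call a literal false if it is not in $z$, and mark the samples accordingly. Let $N_i$ be the number of patterns of size $j$ with at most $i$ false literals that remain after $i$ stages. Every pattern of size $j$ has a false literal, so $N_0=0$. We claim that, whatever happened before stage $i$,

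$$\mathsf E[N_{i+1}]\le qn\,\sigma_i^{-(j-1)}. \tag{2}$$

The argument is a backward analysis in the style of [Cla95]. Fix a false literal $x$. Let $\mathcal A$ consist of the sets $P\setminus\{x\}$, where $P\ni x$ is a pattern of size $j$ with at most $i+1$ false literals at the start of stage $i$. Write $S=S_{j,i}$.

Suppose that $A\in\mathcal A$ and that another $A'\in\mathcal A$ lies in $S\cup A$. Then $Q=A'\setminus A$ is nonempty, lies in $S$, and has at most $i$ false literals. So step 1 produces $(A\cap A')\cup\{x\}$, and step 2 deletes $A\cup\{x\}$. The existence of such an $A'$ does not depend on $S\cap A$. Hence

$$\sigma_i^{\,j-1}\Pr\big[A\cup\{x\}\text{ survives}\big]\le\Pr\big[A\text{ is the only member of }\mathcal A\text{ contained in }S\big].$$

The events on the right are disjoint. Summing over $A$ and then over $x$ proves (2).

Next we bound the damage to $z$. If step 1 adds a pattern $P\setminus Q\subseteq z$, then $P$ is counted by $N_i$ and meets $S$. For $i=0$ there is no such $P$. For $i\ge1$ their expected number is at most

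$$j\sigma_i\,\mathsf E[N_i]\le rqn\,\sigma_i\,\sigma_{i-1}^{-(r-1)}=rqn\,\sigma_{i-1}\le rq\beta n.$$

At the end of the level, erase from $z$ all literals of these patterns $P$. Then $z$ avoids $F$ again.

In total, $O(\beta n)$ values are erased in expectation. At the end of level $j$, the number $N_j$ counts all patterns of size $j$, and later levels add none of that size. There are at most $qn$ patterns of size $1$. By (2), the final family has expected size $O(\beta^{-r^r}n)=O(\beta^2\Delta n)$. Markov's inequality completes the proof. □

## 4. Testing and trimming a candidate.

Wrong marks may produce a dense candidate. A sample cannot certify that a candidate is sparse, since a few unsampled variables may carry many patterns. It can certify a weaker property.

**Definition 4.1.** *A family is* nearly sparse *if some set of at most $\xi n$ variables meets the scopes of all but at most $\Delta n$ of its patterns.*

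**Lemma 4.2** (testing). *If $F$ is not nearly sparse, then a $p$-sample of $V$ contains the scopes of more than $\beta\Delta n$ patterns of $F$, except with probability $2\exp(-\Omega(\beta^{0.7}n))$.*

*Proof.* Let $m=\lfloor\Delta n\rfloor$ and $b=\lceil rm/(\xi n)\rceil$. Pick $m$ distinct patterns one at a time, never using a variable that already lies in $b$ picked scopes. At most $\xi n$ variables are excluded at any time, and more than $\Delta n$ patterns miss them, so this is possible.

The number of picked patterns with scope in the sample has mean at least $p^rm\ge2\beta\Delta n$. The squares of its bounded differences sum to at most $brm=O(m^2/(\xi n))$. By McDiarmid's inequality, it falls to half its mean with probability at most $2\exp(-\Omega(p^{2r}\xi n))$. Finally, $p^{2r}\xi=\beta^{0.7}$. □

The exceptional set in Definition 4.1 is unknown to the algorithm. The next lemma removes its effect without finding it. Write $\deg_F(v)$ for the number of patterns of $F$ whose scope contains $v$.

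**Lemma 4.3** (trimming). *Let $F$ be visible and nearly sparse. By probing each variable with probability $O(p)$, one can define a visible $F'\subseteq F$ such that with high probability*

1. *$\sum_v\deg_{F'}(v)^2\le\beta^{-O(1)}n$;*
2. *some set of $o(n)$ variables meets the scope of every pattern in $F\setminus F'$.*

*Proof.* Let $b=\lceil\Delta/\xi\rceil$. For $S\subseteq V$, scan the patterns of $F$ with scope in $S$ in a fixed order. Accept a pattern unless one of its variables is *full*, meaning that it lies in $b$ accepted scopes. Let $\mathrm{Gr}(S)$ be the set of accepted patterns.

Draw independent $p$-samples $S_1,\dots,S_k$, where $k=5(r^r+3)+1$. Say that $S_i$ *votes* for a pattern $P$ with scope $e$ if $P\in\mathrm{Gr}(S_i\cup e)$. Let $F'$ consist of the patterns with at least two votes. This family is visible. Note that $S_i\cup e$ is distributed as a $p$-sample conditioned on containing $e$.

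For item 1, let $Y_i$ be the number of patterns at $v$ for which $S_i$ votes. Since $\mathrm{Gr}(S_i)$ has at most $b$ patterns at $v$, we have $\mathsf E[Y_i]\le bp^{-r}$. Moreover, $\deg_{F'}(v)\le\sum_{i<i'}\min\{Y_i,Y_{i'}\}$, and $\min\{Y_i,Y_{i'}\}^2\le Y_iY_{i'}$. By independence, $\mathsf E[\deg_{F'}(v)^2]\le k^4b^2p^{-2r}$. Now apply Markov's inequality.

For item 2, let $X$ be the set from Definition 4.1. For every $S$ we have $|\mathrm{Gr}(S)|\le b|X|+\Delta n\le2b\xi n$, so at most $2r\xi n$ variables become full. Call a pattern *weak* if $S_1$ fails to vote for it with probability at least $\beta^{1/5}$.

Consider $m$ weak patterns with disjoint scopes. In expectation, at least $mp^r\beta^{1/5}$ of them have scope in $S_1$ and are rejected. Each of these contains its own full variable. Hence $m\le2r\xi n/(p^r\beta^{1/5})=2r\beta^{1/5}n$. The scopes in a maximal such collection therefore form a set of $o(n)$ variables that meets every weak pattern.

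A pattern that is not weak is dropped with probability at most $k\beta^{(k-1)/5}=k\beta/\Delta$. So the expected number of dropped patterns that are not weak and miss $X$ is at most $k\beta n$. Take one variable from each of them, together with $X$ and the set just found. □

## 5. Estimating local quantities.

Local quantities of a bounded-degree hypergraph have unbiased estimators. Our hypergraphs also have vertices of large degree, which a sample does not identify reliably. We deal with them using the following lemma.

**Lemma 5.1** (emptiness). *Let $j\ge0$, and let $M$ be a sufficiently large integer. One can give the vertices i.i.d. random labels, which designate each vertex as probed with probability at most $1/M$, so that the following holds. Every family $\mathcal W$ of vertex sets of size at most $j$ has an estimator $g(\mathcal W)$ with*

$$|g(\mathcal W)|\le\exp\big(M^{10^j}\big),\qquad\big|\mathsf E[g(\mathcal W)]-\mathbf 1[\mathcal W=\emptyset]\big|\le e^{-M}.$$

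*The estimator is a fixed function of the fully probed members of $\mathcal W$ and the labels of their vertices.*

*Proof.* We use induction on $j$. If the empty set belongs to $\mathcal W$, this is seen without any probes, and we output $0$. If it does not and $j=0$, we output $1$.

Otherwise let $B=M^5$, and place each vertex in a uniformly random bucket in $[B]$. Put

$$\mathcal W_b=\{A\setminus\{a\}: A\in\mathcal W,\ a\in A,\ a\text{ is in bucket }b\},\qquad Z_b=\mathbf 1[\mathcal W_b=\emptyset].$$

Then $\mathcal W=\emptyset$ exactly when $Z=\sum_bZ_b$ equals $B$.

As in [NS94], let $P(x)=T_d\big(\frac{x}{B-1}\big)/T_d\big(\frac B{B-1}\big)$, where $T_d$ is the Chebyshev polynomial. Since $T_d(1+\delta)\ge\frac12(1+\sqrt{2\delta})^d$, some $d=O(M\sqrt B)=O(M^{3.5})$ gives $|P(x)|\le e^{-M}/2$ for $0\le x\le B-1$. Also $P(B)=1$.

Write $P(x)=\sum_{i\le d}a_i\binom xi$. The $a_i$ are the finite differences of $P$ at $0$, so $|a_i|\le2^i$. By the symmetry of the buckets,

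$$\mathsf E[P(Z)]=\sum_{i\le d}a_i\binom Bi\mathsf E[Z_1\cdots Z_i].$$

Let $g_1,\dots,g_d$ be independent copies of the estimator for size $j-1$ and parameter $M^5$. Probe buckets $1,\dots,d$ and everything that these copies probe. Set

$$g(\mathcal W)=\sum_{i\le d}a_i\binom Bi\,g_1(\mathcal W_1)\cdots g_i(\mathcal W_i).$$

A vertex is probed with probability at most $2d/M^5\le1/M$. The absolute values of the coefficients sum to at most $2(2B)^d\le e^{M^4}$. Given the buckets, each product has mean within $2de^{-M^5}$ of $Z_1\cdots Z_i$. So the bias is at most $e^{-M}/2+2de^{M^4-M^5}\le e^{-M}$. Finally, $\log|g|\le M^4+dM^{5\cdot10^{j-1}}\le M^{10^j}$. □

Let $\mathcal H$ be a visible hypergraph on $V$ with edges of size at most $r$. Let $\mathcal H[A]$ consist of its edges contained in $A$. Call $A$ *$K$-bounded* if $\mathcal H[A]$ has maximum degree at most $K$.

A function $G$ on $K$-bounded sets is *$\rho$-local* if $|G(A)|\le2|A|$ and

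$$G(A)=\sum_{v\in A}f\big(v,\mathrm{Ball}_A(v)\big).$$

Here $\mathrm{Ball}_A(v)$ is the set of vertices within distance $\rho$ of $v$ in $\mathcal H[A]$, and $f(v,J)$ can be computed by probing $J$.

**Lemma 5.2.** *Suppose that $\sum_v\deg_{\mathcal H}(v)^2\le Kn$ for a sufficiently large integer $K$, and that $\rho\le K^{O(1)}$. Let $L$ be the set of vertices of degree at most $K$. For every $\rho$-local $G$, one can estimate $G(L)$ within $2n/K$, except with probability $2\exp(-n/\exp^{(4)}K)$. Each variable is probed with probability at most $2/K$, and the probes do not depend on $G$.*

*Proof.* For $K$-bounded $J$, let $c(J)=\sum_{A\subseteq J}(-1)^{|J\setminus A|}G(A)$. Möbius inversion gives $G(L)=\sum_{J\subseteq L}c(J)$.

If some $u\in J$ is outside $\mathrm{Ball}_J(v)$, then adding $u$ to a subset of $J$ does not change the ball of $v$. The terms of $c(J)$ belonging to $v$ then cancel in pairs. So $c(J)=0$ unless $J=\mathrm{Ball}_J(v)$ for some $v$. In that case $J$ is connected, $|J|\le Q:=(rK)^{\rho+1}$, and $|c(J)|\le2^{Q+1}Q$. A vertex of a $K$-bounded set lies in at most $(rK+1)^{2Q}$ connected subsets of size at most $Q$. Put

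$$D=(rK+1)^{2Q}\,2^{Q+1}Q\,K^Q,\qquad M=\max\{K,\lceil\log(KD)\rceil\}=\exp(K^{O(1)}).$$

Let $\mathcal W_J$ be the family of unions of $K+1$ distinct edges through a common vertex of $J$. It is empty exactly when $J\subseteq L$. Take $g$ from Lemma 5.1 with $j=r(K+1)$. Independently, draw a $(1/K)$-sample $S$, and let $S'$ be the set of vertices of degree at most $K$ in $\mathcal H[S]$. The estimator is

$$\widehat G=\sum_{J\subseteq S'}c(J)\,K^{|J|}\,g(\mathcal W_J).$$

If $g(\mathcal W_J)$ were replaced by $\mathbf 1[J\subseteq L]$, the mean would be exactly $G(L)$, because $S\cap L\subseteq S'$. For every $S$, the numbers $|c(J)|K^{|J|}$ sum to at most $D$ over the sets $J\subseteq S'$ containing a given vertex. So the bias is at most $nDe^{-M}\le n/K$.

The random choices at a vertex $u$ affect only the sets $J$ that contain $u$ or a neighbor of $u$. They therefore change $\widehat G$ by at most

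$$2D\max|g|\cdot(1+r\deg u)\le\exp^{(3)}(O(K))\cdot(1+r\deg u).$$

McDiarmid's inequality, with deviation $n/K$, completes the proof. □

## 6. Proof of the main upper bound (Theorem 2.1).

**Definition 6.1** (averaged relaxation). *Let $F_1,\dots,F_t$ be families of patterns, and let $\mu=(\mu_v)$ be distributions on $\Sigma_\bot$. For $e\subseteq V$ with $1\le|e|\le r$, put*

$$\mathrm{err}_e(\mu)=\min\Pr[z\text{ contains a pattern of }F_i].$$

*The minimum is over joint distributions in which $i$ is uniform in $[t]$ and $z\in\Sigma_\bot^e$ has marginals $\mu_v$. Let $U(F_1,\dots,F_t)$ be the maximum of $\frac1n\sum_v\mathsf E_{\mu_v}[w_v]$ subject to*

$$\mathrm{err}_e(\mu)\le\frac{|e|-1}{t}\qquad\text{for all such }e. \tag{3}$$

The next lemma assumes nothing about the density of the last family.

**Lemma 6.2.** *Let $F_1,\dots,F_t$ be visible. Let $\mathcal H$ be the hypergraph of scopes of $F_1,\dots,F_{t-1}$, and suppose that $\sum_v\deg_{\mathcal H}(v)^2\le Kn$ for a sufficiently large integer $K$. Then $U(F_1,\dots,F_t)$ can be estimated within $4/K$, except with probability $2\exp(-n/\exp^{(4)}K)$. Each variable is probed with probability at most $2/K$, and the probes do not depend on $F_t$.*

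*Proof.* We first show that (3) is needed only when $\mathcal H[e]$ is connected. Otherwise, split $e$ into nonempty parts $e_1,e_2$ so that no edge of $\mathcal H[e]$ meets both. Combine optimal joint distributions for the two parts by making them independent given $i$. A pattern of $F_i$ with scope in $e$ can meet both parts only if $i=t$. Hence

$$\mathrm{err}_e\le\mathrm{err}_{e_1}+\mathrm{err}_{e_2}+\frac1t.$$

Since $(|e_1|-1)+(|e_2|-1)+1=|e|-1$, the assertion follows by induction on $|e|$.

For $A\subseteq V$, let $U_A$ be the maximum *total* profit of the variables in $A$, subject to (3) for $e\subseteq A$. A solution can be restricted to $A$, or extended from $A$ by $\bot$. So $U_A\le U_V\le U_A+|V\setminus A|$. At most $n/K$ vertices have degree above $K$. Thus $|U_V-U_L|\le n/K$, with $L$ as in Lemma 5.2.

We now approximate $U_A$ by a local function, in the spirit of [KMW06, Yos11]. For $K$-bounded $A$, let

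$$\Phi_A(\mu)=\sum_{v\in A}\mathsf E_{\mu_v}[w_v]-qr\sum_e\mathrm{ex}_e(\mu),\qquad \mathrm{ex}_e=\max\Big\{0,\ \mathrm{err}_e-\frac{|e|-1}t\Big\},$$

where $e$ ranges over the connected subsets of $A$ of size at most $r$.

We have $\max\Phi_A=U_A$. Indeed, given $\mu$, shave it with $s_v=\max_{e\ni v}\mathrm{ex}_e$. For each $e$, Claim 2.5 lets us erase the whole tuple on a part of the error event of probability $\mathrm{ex}_e$. The result satisfies (3), and the lost profit is at most $qr\sum_e\mathrm{ex}_e$.

Each $\mathrm{err}_e$ is convex, and it is $1$-Lipschitz with respect to $\sum_{v\in e}\|\mu_v-\mu_v'\|_1$. Each variable occurs in $K^{O(1)}$ terms. Choose a bounded subgradient of each $\mathrm{ex}_e$ at each point by a fixed rule. The resulting supergradients of the concave function $\Phi_A$ have Euclidean norm at most $\Lambda\sqrt{|A|}$, for an integer $\Lambda=K^{O(1)}$.

The domain is a product of simplices and has diameter at most $\sqrt{2|A|}$. Run $R=(2\Lambda K)^2$ steps of projected supergradient ascent from the all-$\bot$ point, with step size $1/(\Lambda\sqrt R)$. By the standard analysis, the average iterate $\bar\mu$ satisfies

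$$0\le U_A-\Phi_A(\bar\mu)\le\frac{3\Lambda|A|}{2\sqrt R}\le\frac{|A|}K.$$

The step size does not depend on $A$, and the projection acts on each variable separately. In one step, information travels distance at most $r$ in $\mathcal H[A]$. Dividing each penalty term equally among its variables, we see that $G(A)=\Phi_A(\bar\mu)$ is $r(R+1)$-local.

Apply Lemma 5.2 to $G$. The errors add up to at most $4n/K$, and $U=U_V/n$. □

*Proof of Theorem 2.1.* Let $T=\lceil r/\epsilon\rceil$ and

$$\beta_t=\frac1{\log^{(6(T-t)+1)}n}\quad(0\le t\le T),\qquad K_t=\big\lceil e^{1/\beta_{t-1}}\big\rceil.$$

For $t=1,\dots,T$, do the following with $\beta=\beta_t$ and fresh samples in every step.

1. Form the candidates of Lemma 3.2.
2. Draw a $p$-sample, and discard each candidate that has more than $\beta\Delta n$ patterns with scope in it.
3. For each remaining candidate $F$, estimate $U(F_1,\dots,F_{t-1},F)$ by Lemma 6.2 with $K=K_t$. Select a candidate with the largest estimate.
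4. If $t<T$, trim the selected candidate by Lemma 4.3 and call the result $F_t$. If $t=T$, call the selected candidate $F_T$ and output its estimate.

*Every step succeeds with high probability.* There are $2^{O(\beta_tn)}$ candidates. By Lemma 4.2 and a union bound, all those that pass step 2 are nearly sparse, so Lemma 4.3 applies in step 4. The earlier trimmed families give $\sum_v\deg_{\mathcal H}(v)^2\le\beta_{t-1}^{-O(1)}n\le K_tn$, so Lemma 6.2 applies in step 3.

Now $1/\beta_t=\exp^{(6)}(1/\beta_{t-1})$ is much larger than $\exp^{(4)}K_t$. A second union bound therefore shows that all the estimates in step 3 have error $o(1)$.

*The output is at least $\mathrm{opt}-o(1)$.* Let $U_t=U(F_1,\dots,F_t)$. By Lemma 3.2, some candidate $F^*$ passes step 2 and is avoided by an assignment $z$ of average profit at least $\mathrm{opt}-o(1)$.

For $t>1$, mix an optimal solution for $U_{t-1}$ with $z$, using weights $1-1/t$ and $1/t$. In the joint distribution, pair $z$ with the index $i=t$. The error on $e$ is then at most $(1-\frac1t)\frac{|e|-1}{t-1}=\frac{|e|-1}t$. For $t=1$, use $z$ alone. In both cases, with $U_0=0$,

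$$U(F_1,\dots,F_{t-1},F^*)\ge\Big(1-\frac1t\Big)U_{t-1}+\frac{\mathrm{opt}}t-o(1).$$

The selected candidate is worse than $F^*$ by at most $o(1)$, and trimming can only increase $U$. By induction, $U_T\ge\mathrm{opt}-o(1)$.

*The output is at most $\mathrm{lp}_\epsilon+o(1)$.* By Lemmas 3.2 and 4.3, there is a set $X$ of $o(n)$ variables outside which every $F_t$ covers $\mathcal E$. Take an optimal solution for $U_T$ and set the variables of $X$ to $\bot$. A constraint that meets $X$ is now never violated.

A tuple that violates any other constraint contains a pattern of every $F_t$. By (3), some coupling makes the probability of this at most $(r-1)/T\le\epsilon$. Hence $U_T\le\mathrm{lp}_\epsilon+o(1)$.

*The number of probes.* All samples can be drawn in advance. The variables are probed independently, each with the same probability, and this probability is $o(\beta_0)$. Given its size, the probed set is uniform, and with high probability the size is below $\beta_0n=n/\log^{(h)}n$. So it can be drawn from within a uniformly random set of $\lfloor\beta_0n\rfloor$ variables. □

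## 7. A linear lower bound beyond the integrality gap.

Both lower bounds use an observation of Bar-Yossef, Kumar, and Sivakumar [BKS01]. If the variables are renamed at random, then each new probe reveals a uniformly random unprobed variable. So an adaptive algorithm with $k$ probes can be simulated from a uniformly random set of at least $k$ variables.

*Proof of Theorem 2.2(2).* Let $I$ be the gap instance, with $m$ variables. Let $(\mu_v)$ be an optimal LP solution, and let $\mu_C$ be a coupling that never violates the constraint $C$. Replace each variable by $N=\lfloor n/m\rfloor$ copies with the same profits and unary constraints. Add fewer than $m$ unconstrained variables to reach $n$.

Let $D$ be a large constant. For a constraint $C$ on $(v_1,\dots,v_k)$ with $k\ge2$, put $\pi_C=D/N^{k-1}$. On the support of $\prod_i\mu_{v_i}$, define

$$h_C(a)=\frac{\mu_C(a)}{\prod_i\mu_{v_i}(a_i)}-1.$$

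We impose $C$ independently on the tuples $\tau$ of copies of $v_1,\dots,v_k$, in one of two ways.

- *Null instance.* Impose it with probability $\pi_C$.
- *Planted instance.* First give each copy of each $v$ an independent value from $\mu_v$, forming an assignment $z$. Then impose it with probability $\pi_C(1+h_C(z_\tau))$.

In the planted instance $z$ is feasible, so $\mathrm{opt}\ge c$ with high probability.

For the null instance, fix a small $\delta>0$. Given sets of at least $\delta N$ copies of each of $v_1,\dots,v_k$, the probability that they span no copy of $C$ is at most $e^{-D\delta^kN}$. There are at most $2^{kN}$ choices of the sets. So for large $D$, with high probability every choice spans a copy of $C$, for every $C$.

Given a feasible assignment, let $A_v\subseteq\Sigma$ be the set of values taken by at least $\delta N$ copies of $v$. Assign to $v$ the most profitable value in $A_v$, or $\bot$ if $A_v$ is empty. By the preceding paragraph, this is feasible for $I$. Hence the null instance has $\mathrm{opt}\le\mathrm{opt}(I)+q\delta\le s$.

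It remains to compare the two distributions. With high probability, $\gamma n/2$ random probes hit at most $L=\lfloor\gamma N\rfloor$ copies of each variable. By symmetry, it suffices to consider the subinstance on the first $L$ copies of each variable. The chi-square divergence of its planted law from its null law satisfies

$$1+\chi^2=\mathsf E_{z,z'}\prod_{C,\tau}\Big(1+\frac{\pi_C}{1-\pi_C}h_C(z_\tau)h_C(z'_\tau)\Big)\le\mathsf E_{z,z'}\exp\Big(\sum_C\frac{\pi_C}{1-\pi_C}\sum_\tau h_C(z_\tau)h_C(z'_\tau)\Big),$$

where $z,z'$ are independent planted assignments.

Let $\hat\rho_v$ be the empirical distribution of the pairs $(z_u,z'_u)$ over the $L$ copies $u$ of $v$, and let $\rho_v=\mu_v\otimes\mu_v$. The sum over $\tau$ equals $L^kH_C(\hat\rho_{v_1},\dots,\hat\rho_{v_k})$ for a fixed multilinear form $H_C$.

Since $\mu_C$ has marginals $\mu_{v_i}$, the function $h_C$ has mean zero under the product measure given any single coordinate. So $H_C$ vanishes when all its arguments but one are the corresponding $\rho_v$. Expanding around that point gives $|H_C|=O(\sum_v\|\hat\rho_v-\rho_v\|_\infty^2)$. Also $\pi_CL^k\le D\gamma L$. Therefore

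$$1+\chi^2\le\prod_v\mathsf E\exp\big(O(\gamma)\,L\|\hat\rho_v-\rho_v\|_\infty^2\big).$$

Hoeffding's inequality gives $\Pr[L\|\hat\rho_v-\rho_v\|_\infty^2\ge x]\le2(q+1)^2e^{-2x}$. So the right side tends to $1$ as $\gamma\to0$, uniformly in $N$. For a small constant $\gamma$, the two laws have statistical difference below $1/10$. □

## 8. A lower bound on the number of logarithms.

**Definition 8.1.** *A* gadget *is a bipartite graph $B$ on a vertex set $W$, with two distributions $\mathcal D_0,\mathcal D_1$ on sets $x\subseteq W$ of* present *vertices. It has* order *$k$ if the two distributions agree on every set of fewer than $k$ vertices. We always require $k\ge2$. Let $\nu(x)$ be the matching number of $B[x]$, and let $\alpha_b=\mathsf E_{\mathcal D_b}[\nu(x)]/|W|$. The* gap *is $\alpha_1-\alpha_0$.*

**Lemma 8.2.** *There is an absolute constant $C$ such that, for all $\delta>0$ and $k\ge3$, some gadget of order $k$ has $\alpha_1\ge1/25$, $\alpha_0\le\delta$, and $\log|W|=O_\delta(\log^Ck)$.*

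We alternate composition with gap amplification, a plan familiar from [Din07]. Like the graphs used for monotonicity testing in [FLN+02], the resulting graphs have many large sparse induced subgraphs that contain large matchings.

**Claim 8.3** (composition). *A gadget on $W$ with order $k$ and gap at least $1/50$ yields one on $O(|W|^2)$ vertices with order $k^2$ and gap at least $10^{-4}$.*

*Proof.* A *block* consists of $M$ disjoint, independently sampled copies of the gadget, where $M$ is a large constant. Call its left vertices *terminals*. Its *deficiency* is the number of present terminals minus its matching number.

Let $m_b$ be the mean deficiency under $\mathcal D_b$. The two distributions have the same marginals, so $\sigma=m_0-m_1\ge M|W|/50$. Add $\lfloor m_1\rfloor$ always-present right vertices adjacent to all terminals. This changes a deficiency $Z$ to $\max\{0,Z-\lfloor m_1\rfloor\}$. By independence of the copies, the new deficiency is within $O(\sqrt M|W|)$ in expectation of $\sigma$ under $\mathcal D_0$, and of $0$ under $\mathcal D_1$.

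Take a block for every $u\in W$. For every edge $uu'$ of $B$, join all terminals of block $u$ to all terminals of block $u'$. The graph is bipartite and has at most $2M|W|^2$ vertices. To sample under hypothesis $b$, draw $x\sim\mathcal D_b$. Then sample block $u$ from $\mathcal D_0$ if $u\in x$, and from $\mathcal D_1$ otherwise.

A set of fewer than $k^2$ vertices meets fewer than $k$ blocks in $k$ or more vertices. Its law depends only on the restriction of $x$ to those blocks. So the order is $k^2$.

Let $\nu_u$ and $d_u$ be the matching number and deficiency of block $u$. Let $\nu^*(d)$ be the value of a maximum fractional matching of $B$ with vertex capacities $d$. This function is monotone, homogeneous, and $1$-Lipschitz in $\ell_1$. For integral $d$ it is attained integrally.

The matching number of the new graph is $\sum_u\nu_u+\nu^*(d)$. We reach this value by matching leftover terminals. Conversely, using $a$ fewer edges inside a block frees only $a$ more terminals, which gains at most $a$ edges outside.

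The sum $\sum_u\nu_u$ has the same mean under both hypotheses. Also $\mathsf E|\nu^*(d)-\sigma\nu(x)|=O(\sqrt M|W|^2)$. So the gap is at least $1/5000-O(M^{-1/2})$. □

**Claim 8.4** (amplification). *Let $\gamma>0$ and $0<\delta\le1/50$. A gadget on $W$ with gap at least $\gamma$ yields one of the same order on $|W|^{O_{\gamma,\delta}(1)}$ vertices with $\alpha_1\ge1/25$ and $\alpha_0\le\delta$.*

*Proof.* Let $\Lambda=\mathsf E|x|\ge2\gamma|W|$ and $a_b=\mathsf E_{\mathcal D_b}[\nu(x)]/\Lambda$. Then $a_1-a_0\ge\gamma$. Put $\theta=a_0+a_1$.

*Powering.* Take two copies of $W^m$ as the sides of a graph $B'$. Join two tuples on opposite sides if they are adjacent in $B$ in more than $\theta m$ coordinates. Draw $x^1,\dots,x^m$ independently from $\mathcal D_b$, and let $x^1\times\dots\times x^m$ be present on both sides.

Under $\mathcal D_1$, a maximum matching of $B[x^i]$ defines an involution of $x^i$ that fixes the unmatched vertices. The product of these involutions matches every present tuple with more than $\theta m$ matched coordinates. The expected number of these tuples is $\Lambda^m\Pr[\mathrm{Bin}(m,2a_1)>\theta m]$.

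Under $\mathcal D_0$, König's theorem gives a vertex cover of $B[x^i]$ of size $\nu(x^i)$. The present tuples with more than $\theta m/2$ coordinates in these covers meet every present edge of $B'$. Their expected number is $2\Lambda^m\Pr[\mathrm{Bin}(m,a_0)>\theta m/2]$.

Thus, for some $m=O_{\gamma,\delta}(1)$, the matching number $\nu'$ has mean at least $(1-\delta)\Lambda^m$ under hypothesis $1$ and at most $\delta\Lambda^m$ under hypothesis $0$. Let $W'$ be the vertex set of $B'$. The expected fraction of present vertices is $\rho=(\Lambda/|W|)^m\ge(2\gamma)^m$, and $\Lambda^m=\rho|W'|/2$.

*Restoring the density.* Let $d=\lfloor1/\rho\rfloor$, and take two copies of $(W')^d$ as sides. Join a left tuple $u$ to a right tuple $v$ if they differ in exactly one coordinate $i$, and $u_iv_i$ is an edge of $B'$ with $u_i$ on the left.

Draw $d$ independent present sets of $B'$. Call coordinate $i$ of a tuple *lit* if it lies in the $i$th set. A left (respectively, right) tuple is present if exactly one coordinate is lit and that coordinate is a left (respectively, right) vertex of $B'$.

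Two adjacent present tuples must both be lit in the coordinate where they differ. So the present graph is a disjoint union of present graphs of $B'$, one for each choice of $i$ and of unlit values in the other coordinates. Its expected matching number, divided by $2|W'|^d$, is

$$\frac14\,d\rho(1-\rho)^{d-1}\cdot\frac{\mathsf E[\nu']}{\Lambda^m}.$$

Since $\frac1{2e}\le d\rho(1-\rho)^{d-1}\le1$, the bounds on $\alpha_1$ and $\alpha_0$ follow.

In both steps, the presence of a new vertex depends on one vertex from each of several independent samples. So the order is preserved. □

*Proof of Lemma 8.2.* Start with a single edge. Under $\mathcal D_1$ both ends or neither are present, and under $\mathcal D_0$ exactly one end is, with equal probabilities in each case. This gadget has order $2$ and gap $1/4$.

Apply Claim 8.3 followed by Claim 8.4 with $\delta=1/50$, and repeat $i$ times. The order becomes $2^{2^i}$, and $\log|W|=2^{O(i+1)}$. Take the least $i$ with $2^{2^i}\ge k$, and amplify once more with $\min\{\delta,1/50\}$. □

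*Proof of Theorem 2.3.* Let $H=\lfloor1/(10\epsilon)\rfloor-1$. Choose a large constant $m$, and then a small constant $\delta$, both depending on $\epsilon$. Define alphabets by

$$A_H=\{0,1\},\qquad A_{j-1}=\{0,1\}^{A_j\times[m]},$$

and let $\Sigma$ be their union. For $1\le j\le H$, take a gadget $(B_j,W_j)$ from Lemma 8.2, with an order $k_j$ to be chosen below.

*Construction.* We build a tree whose nodes at level $j$ carry *symbols* from $A_j$. The root is at level $H$ and has symbol $b\in\{0,1\}$. A node at level $j\ge1$ has a child for every $u\in W_j^{A_j\times[m]}$.

Suppose that this node has symbol $a$. For each *coordinate* $\kappa=(o,i)\in A_j\times[m]$, independently draw $x^\kappa$ from $\mathcal D_1$ if $o=a$, and from $\mathcal D_0$ otherwise. Child $u$ gets the symbol $(\mathbf 1[u_\kappa\in x^\kappa])_\kappa$. The joint law of the symbols of fewer than $k_j$ children does not depend on $a$.

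Give every node as many variables as there are leaves in its subtree, so that all levels have equally many variables. Every value in $\Sigma$ has profit $1$. The constraints are as follows.

- The variable of a leaf must equal the symbol of that leaf.
- Every variable of the root must equal $1$.
- Let $u,u'$ be children of a level-$j$ node that differ only in $\kappa=(o,i)$, where $u_\kappa u'_\kappa$ is an edge of $B_j$. Let $y,y',y_0$ be any variables of $u$, $u'$, and the node, respectively. Then $y$ and $y'$ must lie in $A_{j-1}$ and agree outside $\kappa$. If both have a $1$ at $\kappa$, then $y_0$ must equal $o$.

The language is finite and does not depend on $n$. Only the leaf constraints are random.

A tree will have $n^{o(1)}$ variables. The instance consists of as many independent trees with the same $b$ as fit, and $o(n)$ unconstrained variables. Averages of bounded quantities over the trees are within $o(1)$ of their means with high probability.

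*If $b=1$, then $\mathrm{opt}\ge1-\epsilon$ with high probability.* Assign each variable the symbol of its node. At a node with symbol $a$, choose a minimum vertex cover of $B_j[x^\kappa]$ for each $\kappa=(o,i)$ with $o\ne a$. Erase the variables of each child $u$ that has some $u_\kappa$ in the corresponding cover. The result is feasible. The expected fraction erased is at most $\delta m\max_j|A_j|$, which is at most $\epsilon/2$ for small $\delta$.

*If $b=0$, then $\mathrm{lp}_\epsilon\le1-4\epsilon+o(1)$ with high probability.* Consider any solution for $\mathrm{lp}_\epsilon$. For a variable $y$, let $\mathrm{del}(y)$ be its probability of $\bot$. Let $\mathrm{wr}(y)$ be the probability that it is not its node's symbol; this includes $\bot$. Let $\mathrm{fl}_\kappa(y)$ be the probability that it is that symbol with only bit $\kappa$ flipped.

Fix a node with symbol $a$ and a maximum matching in each $B_j[x^{(a,i)}]$. Let $\lambda$ be the fraction of pairs $(u,i)$ for which $u_{(a,i)}$ is matched. It is an average of $m$ independent variables in $[0,1]$ with mean at least $2/25$. So $\lambda\ge1/25$ except with probability $O(1/m)$. Suppose that this holds.

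Choose such a pair $(u,i)$ uniformly, and put $\kappa=(a,i)$. Obtain $u'$ by replacing $u_\kappa$ with its mate. Choose variables $y,y',y_0$ of $u$, $u'$, and the node uniformly.

Consider the coupling for their constraint. Suppose that $y$ is correct, that $y'$ and $y_0$ are assigned, and that there is no violation. Then $y'$ is correct outside $\kappa$. So either only bit $\kappa$ of $y'$ is flipped, or $y_0=a$. Hence

$$\mathrm{wr}(y_0)\le\mathrm{wr}(y)+\mathrm{del}(y')+\mathrm{del}(y_0)+\epsilon+\mathrm{fl}_\kappa(y'). \tag{4}$$

The pairs $(u,i)$ and $(u',i)$ have the same law. For a uniform child, the fraction of matched indices $i$ has mean $\lambda$ and variance at most $1/m$. So $u$ and $u'$ are each within statistical difference $O(m^{-1/2})$ of uniform. Since $\sum_\kappa\mathrm{fl}_\kappa(y')\le1$, the last term of (4) has mean at most $1/(\lambda m)$.

Let $\mathrm{wr}_j$ and $\mathrm{del}_j$ be the averages over all variables at level $j$. At the nodes with $\lambda<1/25$ we use the trivial bound $\mathrm{wr}\le1$. With high probability, every solution then satisfies

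$$\mathrm{wr}_j\le\mathrm{wr}_{j-1}+\mathrm{del}_{j-1}+\mathrm{del}_j+\epsilon+O(m^{-1/2}).$$

The unary constraints give $\mathrm{wr}_0\le\mathrm{del}_0+\epsilon$ and $\mathrm{wr}_H\ge1-\epsilon$. Summing,

$$1\le2\sum_{j=0}^H\mathrm{del}_j+(H+2)\epsilon+O(Hm^{-1/2}).$$

Here $(H+2)\epsilon\le1/8$. For large $m$ we get $\sum_j\mathrm{del}_j\ge0.4$. The average over the levels is at least $0.4/(H+1)\ge4\epsilon$, as required.

*Indistinguishability.* By the last two steps, the algorithm in the theorem determines $b$. Suppose that it is given a $p$-sample. The *view* of a node consists of the sampled leaves in its subtree and their symbols. Say that level $j$ *leaks at most $\ell_j$* if, given symbol $a$, the view has law $(1-\ell_j)P+\ell_jP_a$ for some distribution $P$ that does not depend on $a$. Level $0$ leaks at most $p$.

A node at level $j$ has $N_j=|W_j|^{m|A_j|}$ children. Each child independently uses the second component of its law with probability $\ell_{j-1}$. If fewer than $k_j$ children do so, the law of the node's view does not depend on $a$. So level $j$ leaks at most $(N_j\ell_{j-1})^{k_j}$.

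By Lemma 8.2 there is $C=C(\epsilon)$ with $\log N_j\le\log^Ck_j$ for large $k_j$. Set

$$k_H=\lceil2\log n\rceil,\qquad k_{j-1}=\lceil\log^Ck_j\rceil+1,\qquad p=e^{-k_0}.$$

Then $N_je^{-k_{j-1}}\le1/e$. By induction, level $j$ leaks at most $e^{-k_j}$. Each tree thus leaks at most $n^{-2}$, and the two laws of the whole sample have statistical difference at most $1/n$. A tree has $(H+1)\prod_jN_j=\exp((\log\log n)^{O(1)})$ variables, as promised.

Another induction gives $k_{H-i}\le(\log^{(i+1)}n)^{2C}$ for large $n$. So $k_0\le\frac12\log^{(H)}n$, and $p\ge(\log^{(H-1)}n)^{-1/2}$. With high probability a $p$-sample has more than $n/\log^{(H-1)}n$ variables, so that many probes do not suffice. Finally, $H-1\ge\lfloor1/(20\epsilon)\rfloor$. □

## 9. Convex programs and applications.

*Proof of Corollary 2.4.* Let $\eta=\epsilon/10$. Choose a finite subset of $X$ such that rounding to it changes each $c_v$ and $\phi_e$ by at most $\eta$. Let $\Sigma$ be its product with a grid in $[0,1]$ that has mesh at most $\eta$ and contains $1$. Give $(x,s)$ the profit $1-(c_v(x)+s)/2$, and impose the constraints $\phi_e(x_e)\le\sum_{v\in e}s_v$.

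Round an optimal solution of the convex program. Raise each $s_v$ by $\eta$, cap it at $1$, and round it up to the grid. This gives $\mathrm{opt}\ge1-(\mathrm{val}+3\eta)/2$.

Conversely, take a solution for $\mathrm{lp}_\eta$. Read $\bot$ as $(x_0,1)$ for a fixed $x_0\in X$, and replace each distribution by its mean. By Jensen's inequality, the cost is at most $2(1-\mathrm{lp}_\eta)$ and every constraint holds up to $\eta$. Raising each $s_v$ by $\eta$, capped at $1$, gives $\mathrm{val}\le2(1-\mathrm{lp}_\eta)+\eta$.

Let $Y$ be the output of Theorem 2.1 with parameter $\eta$. Then $2(1-Y)$ is within $3\eta+o(1)$ of $\mathrm{val}$. □

*Fractional matchings and vertex cover.* Take $c_v=0$, and let $\phi_e$ be the weight of the edge $e$. By LP duality, $n\cdot\mathrm{val}$ is the maximum weight of a fractional matching. For unit weights this is within factor $r$ of the vertex cover number.

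For the lower bound, take the language of independent sets in $r$-uniform hypergraphs. The complete hypergraph on $m$ vertices has $1-\mathrm{opt}=1-(r-1)/m$ and $1-\mathrm{lp}\le1/r$. Taking $m$ large, Theorem 2.2(2) rules out every factor below $r$.

*Transport with several marginals.* The transport cost is the minimum expected cost over couplings of the $r$ distributions. We assume that the cost can be evaluated on sampled points.

Imagine $N=O(r^2n/\epsilon^2)$ independent draws from each distribution. Each empirical distribution has expected statistical difference at most $\frac12\sqrt{n/N}$ from the true one. So, with probability $9/10$, passing to the empirical distributions changes the transport cost by at most $\epsilon/2$.

Form the complete $r$-partite hypergraph on the draws, with weights equal to $1$ minus the cost. Every fractional matching in it extends to a perfect one. Hence the empirical transport cost is $1-r\cdot\mathrm{val}$. Apply Corollary 2.4 with accuracy $\epsilon/(2r)$, and make a draw only when its vertex is probed. This uses $o(N)=o(n)$ samples.

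## REFERENCES

[AKK99] S. Arora, D. Karger, and M. Karpinski, *Polynomial time approximation schemes for dense instances of NP-hard problems*, J. Comput. System Sci., 58 (1999).

[AVKK03] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski, *Random sampling and approximation of MAX-CSPs*, J. Comput. System Sci., 67 (2003).

[BHHS11] B. Barak, M. Hardt, T. Holenstein, and D. Steurer, *Subsampling mathematical relaxations and average-case complexity*, in Proc. SODA, 2011.

[BIVW16] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, *Bounded indistinguishability and the complexity of recovering secrets*, in Proc. CRYPTO, 2016.

[BKS01] Z. Bar-Yossef, R. Kumar, and D. Sivakumar, *Sampling algorithms: Lower bounds and applications*, in Proc. STOC, 2001.

[BKS23] S. Bhattacharya, P. Kiss, and T. Saranurak, *Dynamic $(1+\epsilon)$-approximate matching size in truly sublinear update time*, in Proc. FOCS, 2023.

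[BMS15] J. Balogh, R. Morris, and W. Samotij, *Independent sets in hypergraphs*, J. Amer. Math. Soc., 28 (2015).

[BR24] L. Beretta and A. Rubinstein, *Approximate earth mover's distance in truly-subquadratic time*, in Proc. STOC, 2024.

[Cla95] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995).

[Din07] I. Dinur, *The PCP theorem by gap amplification*, J. ACM, 54 (2007).

[FLN+02] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, *Monotonicity testing over general poset domains*, in Proc. STOC, 2002.

[Fra78] O. Frank, *Estimation of the number of connected components in a graph by using a sampled subgraph*, Scand. J. Statist., 5 (1978).

[FW56] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956).

[GGR98] O. Goldreich, S. Goldwasser, and D. Ron, *Property testing and its connection to learning and approximation*, J. ACM, 45 (1998).

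[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001).

[KMNT20] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos, *Space efficient approximation to maximum matching size from uniform edge samples*, in Proc. SODA, 2020.

[KMTV11] A. Kumar, R. Manokaran, M. Tulsiani, and N. K. Vishnoi, *On LP-based approximability for strict CSPs*, in Proc. SODA, 2011.

[KMW06] F. Kuhn, T. Moscibroda, and R. Wattenhofer, *The price of being near-sighted*, in Proc. SODA, 2006.

[KW20] J. M. Klusowski and Y. Wu, *Estimating the number of connected components in a graph via subgraph sampling*, Bernoulli, 26 (2020).

[McD89] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge University Press, 1989.

[MNS15] E. Mossel, J. Neeman, and A. Sly, *Reconstruction and estimation in the planted partition model*, Probab. Theory Related Fields, 162 (2015).

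[NS94] N. Nisan and M. Szegedy, *On the degree of Boolean functions as real polynomials*, Comput. Complexity, 4 (1994).

[RRSS09] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, *Strong lower bounds for approximating distribution support size and the distinct elements problem*, SIAM J. Comput., 39 (2009), pp. 813–842.

[ST15] D. Saxton and A. Thomason, *Hypergraph containers*, Invent. Math., 201 (2015).

[VV11] G. Valiant and P. Valiant, *Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs*, in Proc. STOC, 2011.

[WY18] Y. Wu and P. Yang, *Sample complexity of the distinct elements problem*, Math. Stat. Learn., 1 (2018).

[WY19] Y. Wu and P. Yang, *Chebyshev polynomials, moment matching, and optimal estimation of the unseen*, Ann. Statist., 47 (2019).

[Yos11] Y. Yoshida, *Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP*, in Proc. STOC, 2011.
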